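\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\mathcal{L}}

\title{A Product Lyapunov Analysis of Sub-quadratic SGD:\\ A Short Proof of Geometric Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Huo, Chen and Xie showed that constant stepsize stochastic gradient descent (SGD) converges geometrically in the Wasserstein-1 distance when the objective is locally strongly convex and has a tail of order $k\in[1,2)$. Their proof builds a piecewise Lyapunov function, truncates the noise, and applies a general convergence theorem for Markov chains. We give a short, self-contained proof with the same assumptions, the same order of the rate and the same prefactor. It uses the single function $\|\theta-\theta^*\|^2\exp(\lambda\|\theta-\theta^*\|^{2-k})$, where $\lambda>0$ is arbitrary. A noiseless gradient step contracts one of the two factors and increases neither. The noise is then handled by one Taylor expansion, with no case distinction. The argument also gives a sharper prefactor, from which the central limit theorem follows, and it removes the burn-in period from the known moment bounds.
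\end{abstract}

\section{Introduction}

Robust estimation relies on losses that grow more slowly than a quadratic, so that outliers have limited influence. The Huber loss is the standard example. The resulting objective $f:\R^d\to\R$ is typically strongly convex near its minimizer $\theta^*$, but grows only like $\|\theta-\theta^*\|^k$ with $k\in[1,2)$. With streaming data, it is minimized by the SGD recursion
\begin{equation}\label{eq:sgd}
\theta_{n+1}=\theta_n-\alpha_n\big(\nabla f(\theta_n)+w_n(\theta_n)\big).
\end{equation}
Here the $\alpha_n$ are stepsizes, and the $w_n(\cdot)$ are independent copies of a centered random field $w(\cdot)$.

For a constant stepsize $\alpha$, the iterates form a Markov chain. The main theorem of Zhang, Huo, Chen and Xie \cite[Theorem 3]{ZHCX} states that this chain converges to a unique stationary law at the rate $(1-\rho)^n$, with $\rho\in\Theta(\alpha)$. The objective need not be convex or twice differentiable. The noise may be discrete and may depend on the state.

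In this paper we give a simpler proof of that theorem. Table~\ref{tab} compares the two arguments.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Proof in \cite{ZHCX} & This work\\
\midrule
Lyapunov function & two pieces, matched to second order & one formula\\
Hessian estimates & two, for different regions & one\\
Taylor remainder & three cases, with noise truncation & one inequality\\
Convergence step & three conditions, then \cite[Corollary 2.1]{QH} & direct, by AM--GM\\
Prefactor at $\theta_0=\theta^*$ & $\Theta(1)$ & $\mathcal O(\sqrt\alpha)$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of geometric convergence. The assumptions are identical.}
\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item \textbf{A Product Lyapunov Function.} We show that the piecewise construction is not needed for geometric convergence. We multiply the quadratic and exponential profiles, and expand around the point reached by the noiseless step. The drift inequality then takes a few lines (Section~\ref{sec:lyap}).
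\item \textbf{Weak Convergence and Central Limit Theorem.} We prove \cite[Theorem 3]{ZHCX} in a stronger form (Section~\ref{sec:weak}). The entire proof is in Appendices~\ref{app:step}--\ref{app:main}, and it cites only three textbook facts about the Wasserstein distance. The central limit theorem needs no further Lyapunov analysis.
\item \textbf{Finite-Time Moment Bounds.} As a by-product, the same expansion recovers \cite[Theorems 1 and 2]{ZHCX}, with no burn-in period (Section~\ref{sec:moment}).
\end{itemize}

\subsection{Additional Related Work}

\paragraph{Lyapunov Functions for Sub-quadratic SGD.}
The product shape comes from Gadat and Panloup \cite{GP}, who use $f^pe^{\phi(f)}$ for twice differentiable objectives and diminishing stepsizes. Our function is a radial version of theirs. From \cite{ZHCX} we take the use of radial functions with exponent $2-k$, the form of the drift inequality, and the observation that a small gradient step does not increase the distance to $\theta^*$. Stretched exponential Lyapunov functions are classical in Markov chain theory \cite{DFMS}. Treating the gradient step and the noise separately is a familiar device for Langevin algorithms \cite{DM}.

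\paragraph{Markov Chain Studies.}
The strongly convex case is treated in \cite{DDB}. The idea of contracting a geometric mean of a distance and a Lyapunov function is due to Hairer, Mattingly and Scheutzow \cite{HMS}; see also Butkovsky \cite{But}. Qin and Hobert \cite{QH} use it for chains that may expand outside a set. Our Proposition~\ref{prop:contract} is a direct instance of this idea, with a weight chosen on the scale of the stepsize.

Qu, Blanchet and Glynn \cite{QBG} develop a different method, based on weighted path metrics. Zhang, Mao and Mukherjee \cite{ZMM} adapt it to SGD with flat minima, sub-quadratic tails and Markovian noise. They require a convex $C^2$ objective and co-coercive stochastic gradients. Brown \cite{Bro} obtains polynomial rates for convex objectives and additive noise with finite moments. Neither result covers the theorem considered here.

\section{Preliminaries}

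As in \cite{ZHCX}, $\theta^*$ is the minimizer of $f$. We translate coordinates so that $\theta^*=0$; thus $\nabla f(0)=0$. The following are Assumptions 1--5 of \cite{ZHCX}. All constants in them are positive.

\begin{assumption}[Smoothness]\label{a1}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Local Strong Convexity and Sub-quadratic Tail]\label{a2}
Let $\mathcal B=\{x:\|x\|\le\Delta\}$ and $k\in[1,2)$. For $x,y\in\mathcal B$, we have $\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\mu\|x-y\|^2$. For $x\notin\mathcal B$,
\[
\|\nabla f(x)\|\le a\|x\|^{k-1}\qquad\text{and}\qquad\langle x,\nabla f(x)\rangle\ge b\|x\|^k .
\]
\end{assumption}

Throughout, $q=2-k\in(0,1]$.

\begin{assumption}[Uniform $\psi_q$ Noise]\label{a3}
For every $x$, $\E\exp(\|w(x)\|^q/K^q)\le e$.
\end{assumption}

For a stepsize $\alpha$, let $Tx=x-\alpha\nabla f(x)$ be the noiseless step, and let $P(x,\cdot)=\law(Tx-\alpha w(x))$ be the transition kernel.

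\begin{assumption}[Lipschitz Noise]\label{a4}
For all $x,y$, $W_1(\law(w(x)),\law(w(y)))\le c_w\|x-y\|$.
\end{assumption}

\begin{assumption}[Local Contraction]\label{a5}
For some $\bar\alpha<1/r$, all $\alpha\le\bar\alpha$ and all $x,y\in\mathcal B$,
\[
W_1(P(x,\cdot),P(y,\cdot))\le(1-\alpha r)\|x-y\|.
\]
\end{assumption}

We record two immediate consequences. Fix $j\ge0$ and $\lambda>0$. By Assumption~\ref{a3}, as soon as $\lambda\alpha^q\le1/(2K^q)$,
\begin{equation}\label{eq:noise}
\sup_x\E\big[\|w(x)\|^je^{\lambda\|\alpha w(x)\|^q}\big]\le e\cdot\sup_{\tau\ge0}\tau^je^{-\tau^q/(2K^q)}<\infty .
\end{equation}
By Assumptions~\ref{a1} and~\ref{a4}, for all $x,y\in\R^d$,
\begin{equation}\label{eq:lip}
W_1(P(x,\cdot),P(y,\cdot))\le\big(1+\alpha(L+c_w)\big)\|x-y\|.
\end{equation}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\law(X)$ for the law of $X$. We set $\pi(g)=\int g\,d\pi$ and $Pg(x)=\int g(y)P(x,dy)$. The constant $C$ may change from line to line. ``For small $\alpha$'' means for all $\alpha>0$ below some positive threshold. Constants and thresholds depend only on the constants in the assumptions and on the parameters $\lambda$ and $p$ below. They never depend on $\alpha$, $n$ or the starting point.

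The distance $W_1(\pi,\pi')$ is the infimum of $\E\|X-Y\|$ over couplings $(X,Y)$ of $\pi$ and $\pi'$. We use three standard facts about laws on $\R^d$ with a finite first moment \cite[Theorem 4.1, Remark 6.5, Theorem 6.18]{Vil}:
\begin{enumerate}
\item The infimum is attained; a minimizer is called an optimal coupling.
\item (Duality) $W_1(\pi,\pi')$ is the supremum of $\pi(g)-\pi'(g)$ over $1$-Lipschitz $g$.
\item These laws form a complete metric space under $W_1$.
\end{enumerate}

\section{Challenges of the Piecewise Analysis and A Product Lyapunov Function}\label{sec:lyap}

\subsection{Where the Difficulty Arises in Prior Work}

Geometric convergence calls for a function $V$ with $PV\le(1-\nu\alpha)V+\mathcal O(\alpha^2)$. As explained in \cite{ZHCX}, such a function should be quadratic near the origin and grow like $\exp(\lambda\|x\|^q)$ at infinity. That paper joins the two profiles at the boundary of $\mathcal B$:
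\begin{equation}\label{eq:V}
V_{k,0}(x)=
\begin{cases}
\dfrac{ke^{k/q}}{2\Delta^2}\|x\|^2, & x\in\mathcal B,\\[2ex]
\exp\Big(\dfrac{k\|x\|^q}{q\Delta^q}\Big)-\dfrac q2e^{k/q}, & x\notin\mathcal B.
\end{cases}
\end{equation}
It then expands $V_{k,0}$ around the current point $x$. The remainder contains $\|\nabla f(x)\|^2$, which can be of order $\|x\|^{2k-2}$. Cancelling this growth requires a Hessian bound with the factor $\|\cdot\|^{2-2k}$. For $k>1$ that factor is singular at the origin, so one must control the location of the random intermediate point. This is the reason for the two Hessian estimates and the truncation of the noise.

\subsection{A Product Lyapunov Function}

Fix any $\lambda>0$, and define
\begin{equation}\label{eq:U}
U(x)=\|x\|^2e^{\lambda\|x\|^q},\qquad \nu=\min\{\mu,\ \lambda qb/2\}.
\end{equation}
The noiseless step $T$ contracts the first factor of $U$ on $\mathcal B$ and the second factor off $\mathcal B$. Only the noise then needs a Taylor expansion, which we center at $Tx$. The gradient of $f$ never enters the remainder, so one crude bound on the Hessian is enough.

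\subsection{Pivot Results}

The first result describes the noiseless step.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{a1} and~\ref{a2}, let $\alpha\le\frac12\min\{\mu/L^2,\ b\Delta^q/a^2\}$. Then
\[
\|Tx\|^2\le e^{-3\mu\alpha/2}\|x\|^2\quad(x\in\mathcal B),\qquad
\|Tx\|^q\le\|x\|^q-\tfrac34qb\alpha\quad(x\notin\mathcal B).
\]
In particular, $\|Tx\|\le\|x\|$ and $U(Tx)\le e^{-3\nu\alpha/2}U(x)$ for all $x$.
\end{lemma}

Adding the noise costs only a second-order term.

\begin{proposition}\label{prop:drift}
Under Assumptions~\ref{a1}--\ref{a3}, there is a constant $B>0$ such that, for small $\alpha$,
\[
PU\le(1-\nu\alpha)U+B\alpha^2 .
\]
\end{proposition}

Now consider two copies of the chain. When both are in $\mathcal B$, their distance contracts. Otherwise the sum of their $U$-values contracts. A suitable geometric mean of the two quantities should therefore contract everywhere. Set
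\begin{equation}\label{eq:const}
\ell=L+c_w+r,\qquad s=\frac{\nu}{\nu+4\ell},\qquad A=\frac{4B}{sr},\qquad c=\frac{sr}{2},
\end{equation}
and define
\[
h(x,y)=2U(x)+2U(y)+A\alpha,\qquad D(x,y)=\|x-y\|^s\,h(x,y)^{(1-s)/2}.
\]
Since $\|x-y\|^2\le2\|x\|^2+2\|y\|^2\le h(x,y)$, we have
\begin{equation}\label{eq:sandwich}
\|x-y\|\le D(x,y)\le\sqrt{h(x,y)} .
\end{equation}

\begin{proposition}\label{prop:contract}
Under Assumptions~\ref{a1}--\ref{a5}, for small $\alpha$ and all $x,y$, any optimal coupling $(X,Y)$ of $P(x,\cdot)$ and $P(y,\cdot)$ satisfies
\[
\E D(X,Y)\le(1-c\alpha)D(x,y).
\]
\end{proposition}

These three results are proved in Appendices~\ref{app:step}, \ref{app:drift} and~\ref{app:contract}.

\section{Main Results}

\subsection{Weak Convergence and Central Limit Theorem}\label{sec:weak}

\begin{theorem}[Weak Convergence]\label{thm:main}
Consider \eqref{eq:sgd} with $\alpha_n\equiv\alpha$, under Assumptions~\ref{a1}--\ref{a5}.
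\begin{enumerate}
\item Fix $\lambda>0$ and let $C_0=A+2B/\nu$. For small $\alpha$, the chain has a unique stationary law $\pi$, and for all $\theta_0\in\R^d$ and $n\ge0$,
\begin{equation}\label{eq:main}
W_1(\law(\theta_n),\pi)\le\sqrt{2U(\theta_0)+C_0\alpha}\;(1-c\alpha)^n .
\end{equation}
\item There is a choice of $\lambda$, depending only on $k$ and $\Delta$, such that for small $\alpha$, all $\theta_0\in\R^d$ and all $n\ge0$,
\[
W_1(\law(\theta_n),\pi)\le\frac{\Delta\,(V_{k,0}(\theta_0)+2)}{\sqrt{k\exp(k/(2-k))}}\;(1-c\alpha)^n .
\]
\end{enumerate}
\end{theorem}

Part (2) is exactly \cite[Theorem 3]{ZHCX}, with $\rho=c\alpha$. It follows from part (1) by comparing the two prefactors, and this comparison is the only place where the proof mentions $V_{k,0}$. Part (1) is sharper in two respects. Its prefactor is $\mathcal O(\|\theta_0\|+\sqrt\alpha)$ near the minimizer, and the coefficient $\lambda$ in its exponential growth can be as small as one likes. The proof is in Appendix~\ref{app:main}.

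The prefactor in \eqref{eq:main} is square integrable under $\pi$, by Proposition~\ref{prop:drift} alone. This gives \cite[Theorem 4]{ZHCX}, whose original proof uses a second drift inequality, for $V_{k,0}^2$.

\begin{corollary}[Central Limit Theorem]\label{cor:clt}
In the setting of Theorem~\ref{thm:main}, let $g$ be $1$-Lipschitz and let $S_n=\sum_{j<n}(g(\theta_j)-\pi(g))$. Then $\sigma^2(g)=\lim_n n^{-1}\E_{\theta_0\sim\pi}[S_n^2]$ exists and is finite. Moreover, $S_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2(g))$ for $\pi$-almost every starting point.
\end{corollary}

The proof is in Appendix~\ref{app:clt}.

\subsection{Finite-Time Moment Bounds}\label{sec:moment}

This subsection is not needed for Theorem~\ref{thm:main}. Since $\|x\|^2\le U(x)$, Proposition~\ref{prop:drift} already bounds the mean squared error. To match the exact constants of \cite{ZHCX}, we apply the same two steps to the functions used there. For an integer $p\ge0$, let
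\begin{equation}\label{eq:F}
\gamma=\frac{\Delta}{\sqrt{ke^{k/q}}},\qquad F_p(x)=2\gamma^2\|x\|^{2p}V_{k,0}(x),\qquad \mu_p=\min\Big\{(p+1)\mu,\ \frac{bk}{2\Delta^q}\Big\}.
\end{equation}

\begin{theorem}[Moment Bounds]\label{thm:moment}
Under Assumptions~\ref{a1}--\ref{a3}, there are constants $B_p$ such that the following hold for all $\theta_0\in\R^d$ and all $n\ge0$.
\begin{enumerate}
\item If $\alpha_n\equiv\alpha$ is small, then
\[
\E\|\theta_n\|^{2p+2}\le F_p(\theta_0)(1-\mu_p\alpha)^n+\frac{B_p}{\mu_p}\alpha^{p+1}.
\]
\item Let $\alpha_n=\iota/(n+\kappa)^\xi$ with $\xi\in(0,1]$, and put $\delta=\xi/(\iota\kappa^{1-\xi})$. If $\alpha_0$ is small and $\delta<\mu_0$, then
\[
\E\|\theta_n\|^2\le F_0(\theta_0)\exp\Big(-\mu_0\iota\int_\kappa^{n+\kappa}\tau^{-\xi}\,d\tau\Big)+\frac{B_0\,\alpha_n}{\mu_0-\delta}.
\]
\end{enumerate}
\end{theorem}

Part (1) is \cite[Theorem 1]{ZHCX} without the restriction $n\ge p\ln(1/\alpha)/(\alpha\mu_0)$. Part (2) gives both cases of \cite[Theorem 2]{ZHCX} for large $\kappa$, with $B_0/(2\gamma^2)$ as the drift constant $c'_{k,0}$ there. Indeed, for $\xi=1$ the condition $\delta<\mu_0$ reads $\iota>1/\mu_0$, and for $\xi<1$ a large $\kappa$ makes $\delta\le\mu_0/2$. The proof is in Appendix~\ref{app:moment}.

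\section{Conclusion}

Geometric convergence of sub-quadratic SGD follows from three short steps. The noiseless update contracts $U(x)=\|x\|^2e^{\lambda\|x\|^{2-k}}$. The noise changes the mean of $U$ only at second order. The AM--GM inequality then combines this drift with the local contraction. Since the assumptions are unchanged, the results apply to any model in which those of \cite{ZHCX} hold. The restriction $k\ge1$ is used in the noise step, through the bound on the Hessian and the subadditivity of $\tau\mapsto\tau^{2-k}$. Sub-linear objectives would need a different argument.

\appendix

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

On $\mathcal B$ we have $\|\nabla f(x)\|^2\le L^2\|x\|^2$ and $\langle x,\nabla f(x)\rangle\ge\mu\|x\|^2$. Off $\mathcal B$ we have $\|\nabla f(x)\|^2\le a^2\Delta^{-q}\|x\|^k$ and $\langle x,\nabla f(x)\rangle\ge b\|x\|^k$. The bound on $\alpha$ thus gives $\alpha\|\nabla f(x)\|^2\le\frac12\langle x,\nabla f(x)\rangle$ everywhere. Expanding the square,
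\[
\|Tx\|^2\le\|x\|^2-\tfrac32\alpha\langle x,\nabla f(x)\rangle\le
\begin{cases}
\|x\|^2\big(1-\frac32\mu\alpha\big), & x\in\mathcal B,\\[0.5ex]
\|x\|^2\big(1-\frac32b\alpha\|x\|^{-q}\big), & x\notin\mathcal B.
\end{cases}
\]
In the first case, use $1-u\le e^{-u}$. In the second, take the power $q/2$ and use $(1-u)^{q/2}\le1-qu/2$ for $u\le1$. In each case one factor of $U$ is multiplied by at most $e^{-3\nu\alpha/2}$, and the other does not increase. \qed

\section{Proof of Proposition \ref{prop:drift}}\label{app:drift}

The Hessian of a radial function $u(\|x\|)$ has eigenvalues $u'(\tau)/\tau$ and $u''(\tau)$, where $\tau=\|x\|>0$. For $U$, with $z=\lambda q\tau^q$, these are
\[
(2+z)e^{\lambda\tau^q}\qquad\text{and}\qquad\big(2+(3+q)z+z^2\big)e^{\lambda\tau^q}.
\]
Both tend to $2$ as $\tau\to0$, so $U$ is $C^2$ on $\R^d$. Since $q\le1$,
\[
\|\nabla^2U(x)\|\le CH(x),\qquad\text{where } H(x)=(1+\|x\|)^2e^{\lambda\|x\|^q}\le C(1+U(x)).
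\]
The function $H$ increases with $\|x\|$. It also satisfies $H(x+y)\le H(x)H(y)$, because $\|x+y\|^q\le\|x\|^q+\|y\|^q$.

Write $w=w(x)$. As $\|Tx\|\le\|x\|$, the Hessian has norm at most $CH(x)H(\alpha w)$ on the segment from $Tx$ to $Tx-\alpha w$. By Taylor's formula,
\[
U(Tx-\alpha w)\le U(Tx)-\alpha\langle\nabla U(Tx),w\rangle+C\alpha^2H(x)\,\|w\|^2H(\alpha w).
\]
The linear term has mean zero, and $\E[\|w\|^2H(\alpha w)]\le C$ for small $\alpha$ by \eqref{eq:noise}. Lemma~\ref{lem:step} now gives, for some constant $B>0$,
\[
PU(x)\le e^{-3\nu\alpha/2}U(x)+B\alpha^2(1+U(x)).
\]
Finally, $e^{-3\nu\alpha/2}+B\alpha^2\le1-\nu\alpha$ for small $\alpha$. \qed

\section{Proof of Proposition \ref{prop:contract}}\label{app:contract}

If $x=y$, then $X=Y$ almost surely and both sides vanish. Otherwise, set
\[
R_1=\frac{\|X-Y\|}{\|x-y\|},\qquad R_2=\frac{h(X,Y)}{h(x,y)},\qquad \phi=\frac{2U(x)+2U(y)}{h(x,y)}\ge0 .
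\]
Take $\alpha\le2\Delta^2/A$, so that $\phi\ge\frac12$ whenever $x$ or $y$ lies outside $\mathcal B$. Then
\[
\E R_1\le1-r\alpha+2\ell\alpha\phi,\qquad \E R_2\le1-\nu\alpha\phi+4B\alpha/A .
\]
The first bound follows from Assumption~\ref{a5} if $x,y\in\mathcal B$, and from \eqref{eq:lip} otherwise. The second follows from Proposition~\ref{prop:drift} and $h\ge A\alpha$.

Let $t=(1-s)/2$. The AM--GM inequality with weights $s,t,t$ gives $R_1^sR_2^t\le sR_1+tR_2+t$. Hence
\[
\frac{\E D(X,Y)}{D(x,y)}=\E[R_1^sR_2^t]\le1-sr\alpha+(2s\ell-t\nu)\alpha\phi+\frac{4tB}{A}\alpha .
\]
By \eqref{eq:const}, we have $2s\ell=t\nu$ and $4tB/A=tsr\le sr/2$. The right-hand side is therefore at most $1-c\alpha$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Convergence.}
Let $g$ be $1$-Lipschitz. By \eqref{eq:lip}, each $P^ng$ is Lipschitz. We claim that
\[
|P^ng(x)-P^ng(y)|\le(1-c\alpha)^nD(x,y)\qquad\text{for all }x,y .
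\]
For $n=0$ this follows from \eqref{eq:sandwich}. The induction step follows from Proposition~\ref{prop:contract}, because $P^{n+1}g(x)-P^{n+1}g(y)=\E[P^ng(X)-P^ng(Y)]$.

Let $\pi_m=P^m(0,\cdot)$. Since $U(0)=0$, iterating Proposition~\ref{prop:drift} gives $\pi_m(U)\le B\alpha/\nu$. Integrate the claim over $y\sim\pi_m$, and use $D\le\sqrt h$, Jensen's inequality and duality. This gives
\begin{equation}\label{eq:cauchy}
W_1\big(P^n(x,\cdot),\pi_{n+m}\big)\le(1-c\alpha)^n\sqrt{2U(x)+C_0\alpha}\qquad\text{for all }n,m\ge0 .
\end{equation}
Taking $x=0$ shows that $(\pi_n)$ is Cauchy, so it converges in $W_1$ to some law $\pi$. Letting $m\to\infty$ in \eqref{eq:cauchy} proves \eqref{eq:main}.

\paragraph{Stationarity and Uniqueness.}
For Lipschitz $g$, we have $\pi(Pg)=\lim\pi_n(Pg)=\lim\pi_{n+1}(g)=\pi(g)$. So $\pi$ is stationary. Let $\pi'$ be any stationary law, and let $g$ be bounded and Lipschitz. By \eqref{eq:main} and dominated convergence, $\pi'(g)=\pi'(P^ng)\to\pi(g)$. Hence $\pi'=\pi$, which completes part (1).

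\paragraph{Comparing the Prefactors.}
Recall $\gamma$ and $F_0=2\gamma^2V_{k,0}$ from \eqref{eq:F}. By \eqref{eq:V}, we have $F_0(x)=\Delta^2v(\|x\|/\Delta)$, where
\begin{equation}\label{eq:v}
v(\tau)=\tau^2\quad(\tau\le1),\qquad v(\tau)=\tfrac2ke^{k(\tau^q-1)/q}-\tfrac qk\quad(\tau\ge1).
\end{equation}
For $\tau>1$, the inequality $\tau^q-1\ge q\ln\tau$ gives $v'(\tau)=2\tau^{q-1}e^{k(\tau^q-1)/q}\ge2\tau$. Hence
\begin{equation}\label{eq:lower}
F_0(x)\ge\|x\|^2\qquad\text{for all }x .
\end{equation}
Let $\lambda_*=k/(q\Delta^q)$. Since $F_0$ grows like $e^{\lambda_*\|x\|^q}$, there is an $R$ with $F_0(x)\ge\|x\|^2e^{\lambda_*\|x\|^q/2}$ for $\|x\|\ge R$. Choose $\lambda\in(0,\lambda_*/2]$ with $e^{\lambda R^q}\le\frac32$. Then $U\le\frac32F_0=3\gamma^2V_{k,0}$ everywhere. For $\alpha\le3\gamma^2/C_0$, we conclude that
\[
2U+C_0\alpha\le\gamma^2(6V_{k,0}+3)\le\gamma^2(V_{k,0}+2)^2,
\]
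where the last step is $(V_{k,0}-1)^2\ge0$. Substituting this into \eqref{eq:main} proves part (2). \qed

\section{Proof of Corollary \ref{cor:clt}}\label{app:clt}

We use the following theorem of Derriennic and Lin \cite{DL}. Let $\pi$ be an ergodic stationary law of $P$, and let $\bar g\in L^2(\pi)$ have mean zero. Suppose that $\|\sum_{j<n}P^j\bar g\|_{L^2(\pi)}=\mathcal O(n^\beta)$ for some $\beta<1/2$. Then, from $\pi$-almost every starting point, $n^{-1/2}\sum_{j<n}\bar g(\theta_j)$ converges in law to a centered normal variable. Its variance is the limit of the stationary variances.

Here $\pi$ is ergodic because it is the only stationary law. Since $U$ is continuous and nonnegative, $\pi(U)\le\liminf_m\pi_m(U)<\infty$. For $\bar g=g-\pi(g)$, the bound \eqref{eq:main} gives
\[
\|P^n\bar g\|_{L^2(\pi)}\le\sqrt{2\pi(U)+C_0\alpha}\;(1-c\alpha)^n .
\]
The stationary covariances $\pi(\bar g\,P^n\bar g)$ are therefore summable, so $\sigma^2(g)$ exists and is finite. The cited theorem applies with $\beta=0$. \qed

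\section{Proof of Theorem \ref{thm:moment}}\label{app:moment}

We first show that, for small $\alpha$,
\begin{equation}\label{eq:driftp}
PF_p\le(1-\mu_p\alpha)F_p+B_p\alpha^{p+2}.
\end{equation}

\paragraph{Gradient Step.}
The function $v(\tau)e^{-k\tau^q/q}$ is increasing. Indeed, on $(0,1]$ its logarithmic derivative is $(2-k\tau^q)/\tau>0$, and on $[1,\infty)$ it equals a constant minus $\frac qke^{-k\tau^q/q}$. Thus $F_p(x)e^{-\lambda_*\|x\|^q}$ increases with $\|x\|$. Off $\mathcal B$, Lemma~\ref{lem:step} then gives $F_p(Tx)\le e^{-3\lambda_*qb\alpha/4}F_p(x)$. On $\mathcal B$ we have $F_p(x)=\|x\|^{2p+2}$, and the lemma gives $F_p(Tx)\le e^{-3(p+1)\mu\alpha/2}F_p(x)$. In both cases,
\[
F_p(Tx)\le e^{-3\mu_p\alpha/2}F_p(x).
\]

\paragraph{Noise Step.}
Both formulas in \eqref{eq:v} give $(v,v',v'')=(1,2,2)$ at $\tau=1$, so $F_p$ is $C^2$. Since $q\le1$, the three functions $v,v',v''$ are $\mathcal O(e^{k\tau^q/q})$ on $[1,\infty)$. Hence $\|\nabla^2F_p(x)\|\le C\|x\|^{2p}e^{\lambda_*\|x\|^q}$ for all $x$. Every point between $Tx$ and $Tx-\alpha w(x)$ has norm at most $\|x\|+\alpha\|w(x)\|$. Taylor's formula at $Tx$ and \eqref{eq:noise} therefore give
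\[
PF_p(x)-F_p(Tx)\le C\alpha^2\big(\|x\|^{2p}+\alpha^{2p}\big)e^{\lambda_*\|x\|^q}.
\]
Off $\mathcal B$, the right-hand side is at most $C\alpha^2F_p(x)$. On $\mathcal B$, Young's inequality bounds it by $\frac14\mu_p\alpha\|x\|^{2p+2}+B_p\alpha^{p+2}$ for a suitable $B_p$. For small $\alpha$, we have $e^{-3\mu_p\alpha/2}+\frac14\mu_p\alpha+C\alpha^2\le1-\mu_p\alpha$. This proves \eqref{eq:driftp}.

\paragraph{Solving the Recursion.}
By \eqref{eq:lower}, $\|x\|^{2p+2}\le F_p(x)$. Iterating \eqref{eq:driftp} therefore proves part (1).

For part (2), the mean value theorem gives $\alpha_n-\alpha_{n+1}\le\delta\alpha_n^2$. Put $M=B_0/(\mu_0-\delta)$ and $e_n=\E F_0(\theta_n)-M\alpha_n$. By \eqref{eq:driftp} with $p=0$,
\[
e_{n+1}\le(1-\mu_0\alpha_n)e_n+(M\delta-M\mu_0+B_0)\alpha_n^2=(1-\mu_0\alpha_n)e_n .
\]
Hence $e_n\le F_0(\theta_0)\exp(-\mu_0\sum_{j<n}\alpha_j)$. Since $\sum_{j<n}\alpha_j\ge\iota\int_\kappa^{n+\kappa}\tau^{-\xi}\,d\tau$, part (2) follows. \qed

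\end{document}
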